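# The Update Time of Submodular Maximization over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard streaming model, a constant number of function evaluations per item suffices to maximize a monotone submodular function within a constant factor. We show that this fails over sliding windows. Let $k$ be the cardinality constraint, $W$ the window size, and $M$ the spread of the optimal values. Every constant-factor algorithm that stores at most $W/k^2$ items needs $\Omega(\log\min\{k,M\})$ evaluations per item, even when it is randomized and the cost is amortized. The bound is tight: we give a deterministic $(1/3-\epsilon)$-approximation that makes $O(\epsilon^{-2}\log\min\{k,M\})$ evaluations per item. We also give a reduction from sliding windows to the standard streaming model, valid for all hereditary constraints, whose overhead in update time is optimal.

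## 1 Introduction

Selecting a few representatives from recent data is often modeled as submodular maximization over a sliding window. The cost of such an algorithm is usually measured by how often it evaluates the objective, since one evaluation may require, say, the determinant of a kernel matrix.

Chen, Nguyen and Zhang [4] reduced this problem to the standard streaming model. Following the smooth histogram technique [2], their reduction runs $O(\epsilon^{-1}\log M)$ copies of a streaming algorithm and passes every item to each copy. With SieveStream [1] as the subroutine, it gives a $(1/4-\epsilon)$-approximation with $O(\epsilon^{-2}\log k\log M)$ evaluations per item. Independently, Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam [6] obtained ratio $1/3-\epsilon$ with $O(\epsilon^{-2}\log^2(k\Phi))$ evaluations, where $\Phi$ is the spread of the singleton values. Krauthgamer and Reitblat [10] extended the histogram approach to subadditive functions, again with a logarithmic overhead.

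The overhead is visible in practice. In the experiments of [4], the reduction is typically 10 to 20 times slower than the algorithm it wraps. A heuristic that merely drops expired items has no such overhead, but it fails on some windows. This suggests a question: *must a guarantee for every window be paid for with more evaluations per item?*

Without a window, a constant ratio costs only two evaluations per item [3], or even one [11]. Known lower bounds do not separate the two models. For constant ratios they are at most linear in the number of items [11, 12, 14]. The memory bound of [7] and the dynamic update-time bounds of [5] concern ratios above $1/2$. Recent work on optimal streaming ratios [8] treats the infinite window. We know of no earlier superconstant lower bound on evaluations per item that applies to every constant ratio.

In this paper we answer the question. With small memory, a constant ratio on every window takes $\Theta(\log\min\{k,M\})$ evaluations per item. The algorithms (Theorems 1 and 2) are short rearrangements of the ideas in [1, 4, 6], and they improve the update times above. The main result is the matching lower bound (Theorem 3). Its hard instance forces an algorithm to test a typical item separately at logarithmically many scales of value, much as the parallel copies of a histogram do.

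## 2 Preliminaries

Let $f:2^V\to\mathbb R_{\ge0}$ be submodular with $f(\emptyset)=0$, so that $f$ is subadditive. We write $f(e)=f(\{e\})$ and $f(e\mid S)=f(S\cup\{e\})-f(S)$. The constraint is a *hereditary* family of feasible sets, that is, one closed under taking subsets. All singletons are feasible, and no feasible set has more than $k$ items. Under a *cardinality constraint*, every set of at most $k$ items is feasible.

Items $e_1,e_2,\dots$ arrive one at a time. The *window* consists of the last $W$ items, or of all items if fewer have arrived. We write $\mathrm{OPT}$ for the largest value of a feasible subset of the window. As in [4], we assume $1\le\mathrm{OPT}\le M$ at all times. We take $k,M\ge2$ and $0<\epsilon<1/3$, and logarithms are to base 2.

We use the element-store model (see [9]). An algorithm with *memory $m$* keeps at most $m$ items between arrivals. When an item arrives, the algorithm may *query* $f(T)$ for any set $T$, feasible or not, formed from the kept items and the new one. It then decides what to keep, and reports a feasible set of kept items that lie in the window. A discarded item cannot be recovered. All other storage and computation are free, which only strengthens the lower bound.

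The algorithm is a *$c$-approximation* if, for every input and every time, the reported set has expected value at least $c\cdot\mathrm{OPT}$. Its *update time* is the number of queries per item.

## 3 Algorithms

### 3.1 A Faster Reduction to the Infinite Window Case

We keep a separate short histogram for each guess $v$ of the solution value. We call $v$ a *scale*, and give it a floor $\theta(v)\le v$. An item is *$v$-relevant* if $f(e)\ge\theta(v)$, and *$v$-heavy* if $f(e)\ge v$.

The histogram $H_v$ is a list of *runs*, ordered by starting time. A run holds a feasible set of items that were fed to it. The value of this set is called the value of the run, and it never decreases. A run $R$ is *full* if its value is at least $v$. We write $\bar R$ for the minimum of its value and $v$.

> **Algorithm 1.** On the arrival of $e$, query $f(e)$ and do the following for every scale $v$.
>
> 1. If $e$ is $v$-heavy, replace $H_v$ by a single new run holding $\{e\}$.
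> 2. Otherwise, if $e$ is $v$-relevant:
>    - append a new run to $H_v$;
>    - feed $e$ to every run of $H_v$ that is not full;
>    - while $H_v$ has consecutive runs $R_1,R_2,R_3$ with $\bar R_3\ge\bar R_1-\epsilon v$, delete $R_2$.
>
> Report the best set held by a run that started inside the window.

After pruning, $\bar R$ drops by more than $\epsilon v$ over every two positions of the list. Hence $H_v$ has $O(1/\epsilon)$ runs. The saving in time comes from the fact that scale $v$ makes queries only when $\theta(v)\le f(e)<v$.

**Lemma 1.** *Let $a$ be the value currently reported. Suppose that $a<(1-\epsilon)v$ and that the window contains a $v$-relevant item. Then the $v$-relevant items of the window can be split into sets $V_1,V_2$ such that:*

- *all of $V_2$ has been fed to one run, whose value is at most $a$;*
- *$V_1$ is empty, or all of it had been fed to one run by a time at which that run had value at most $a+\epsilon v$.*

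*Proof.* Pruning never deletes the first or last run of a list. So the window contains no $v$-heavy item, since the latest one would give $a\ge v$. Also, the run of the latest relevant item is still in $H_v$.

Let $R'$ be the oldest run of $H_v$ that started inside the window. Its value is at most $a$, so it has never been full, and it has been fed every relevant item since it started. If no relevant item of the window precedes it, take $V_1=\emptyset$.

Otherwise, the run that preceded $R'$ when $R'$ was appended also started inside the window, and it has since been pruned. So $R'$ now has a predecessor $R$, which started before the window. The two became adjacent through a deletion at some time $\tau$. At that time
$$\bar R\le\bar R'+\epsilon v\le a+\epsilon v<v.$$
Thus $R$ was not full, and it had been fed all relevant items of the window up to time $\tau$. Let these items form $V_1$, and let the later ones form $V_2$. ∎

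**Theorem 1.** *Suppose that a deterministic streaming algorithm $\mathcal A$ is a $c$-approximation under a hereditary constraint. Suppose it has memory $s$ and makes $t\ge1$ queries per item, including the evaluation of its current solution. Then there is a $(1/2-\epsilon)c$-approximation over sliding windows with memory $O(s\epsilon^{-1}\log M)$ and update time $O(t\epsilon^{-1}\log\min\{k/\epsilon,M\})$. The function $f$ need not be monotone.*

*Proof.* Use the scales $v=c\,2^{j-1}$ for $0\le j\le\lceil\log M\rceil$, with $\theta(v)=\epsilon v/k$. A run is a copy of $\mathcal A$ together with the best solution it has produced. There are $O(\log M)$ scales, and only $O(\log(k/\epsilon))$ of them satisfy $\theta(v)\le f(e)<v$. This gives the memory and time bounds.

For correctness, choose $v$ with $c\,\mathrm{OPT}/2\le v<c\,\mathrm{OPT}$. We are done if $a\ge(1-\epsilon)v$, so assume otherwise. An optimal set $O$ contains an item of value at least $\mathrm{OPT}/k\ge\theta(v)$, so Lemma 1 applies.

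The irrelevant items of $O$ have total value at most $\epsilon v$. The sets $O\cap V_1$ and $O\cap V_2$ are feasible, so the guarantee of $\mathcal A$ gives $c f(O\cap V_1)\le a+\epsilon v$ and $c f(O\cap V_2)\le a$. By subadditivity,
$$c\,\mathrm{OPT}\le 2a+2\epsilon v\le 2a+2\epsilon c\,\mathrm{OPT}.\qquad∎$$

Chakrabarti and Kale [3] gave a deterministic $1/(4p)$-approximation for monotone $f$ under $p$ matroid constraints, with memory $O(k)$ and $O(1)$ value queries per item. Plugging it in gives the following.

**Corollary 1.** *For monotone $f$ and $p$ matroid constraints, there is a $(1-2\epsilon)/(8p)$-approximation over sliding windows with memory $O(k\epsilon^{-1}\log M)$ and update time $O(\epsilon^{-1}\log\min\{k/\epsilon,M\})$.*

### 3.2 Cardinality Constraints

Threshold runs recover the ratio of [6] with fewer queries.

**Theorem 2.** *For monotone $f$ and a cardinality constraint, there is a deterministic $(1/3-\epsilon)$-approximation over sliding windows with memory $O(k\epsilon^{-2}\log M)$ and worst-case update time $O(\epsilon^{-2}\log\min\{k,M\})$.*

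*Proof.* Use the scales $v=(1+\epsilon)^j/3$ for $0\le j\le\log_{1+\epsilon}M$, with $\theta(v)=v/k$. A run holds a set $S$, initially empty. It adds an item $e$ that is fed to it if $f(e\mid S)\ge v/k$, which takes one query. Since $f(S)\ge|S|v/k$, a run that is not full has fewer than $k$ items. There are $O(\epsilon^{-1}\log M)$ scales, and $O(\epsilon^{-1}\log k)$ of them satisfy $\theta(v)\le f(e)<v$. This gives the memory and time bounds.

Choose $v$ with $v\le\mathrm{OPT}/3<(1+\epsilon)v$, and suppose that $a<(1-\epsilon)v$. Lemma 1 applies as before. Let $U$ be the union of the sets held by the runs in the lemma, at the times specified there. Then $f(U)\le2a+\epsilon v<2v$.

Every item of the window outside $U$ is either irrelevant or was rejected against a subset of $U$. Its marginal gain given $U$ is therefore below $v/k$. Hence $\mathrm{OPT}\le f(U)+v<3v$, a contradiction. We conclude that $a\ge(1-\epsilon)v\ge(1/3-\epsilon)\mathrm{OPT}$. ∎

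## 4 The Lower Bound

**Theorem 3.** *Let $0<c\le1$ and $\Lambda=\min\{k,\,M,\,W/(km)\}$. Consider a randomized $c$-approximation with memory $m$ for monotone submodular maximization over sliding windows under the cardinality constraint $k$. There are arbitrarily long streams on which its expected number of queries per item is at least*
$$\frac{c^2}{240}\left\lfloor\frac{\log\Lambda}{4\log(48/c)}\right\rfloor .$$

We superimpose $L$ search problems on the same items, with geometrically increasing values and durations. The stream may go quiet at any moment, so any one of these problems may come to dominate a window. The algorithm must therefore work on all of them. The crux is to prevent one query from serving several problems. We arrange that a query rich enough to reveal anything at one level hides everything at the higher levels in the same part of the stream.

Two ingredients are borrowed. Hiding an item behind a truncated count is the idea of the $\Omega(n/k)$ query bounds in [11, 12]. Hiding a set in one branch of a minimum of two submodular functions appears in [15].

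### 4.1 The Instance

Let $C$ be the least power of two with $C\ge24/c$, so that $32\le C<48/c$. Let $K$ be the largest power of two with $K\le k$. Put
$$r=C^4,\qquad N=K/C^2,\qquad L=\lfloor\log_r\Lambda\rfloor .$$
We may assume $L\ge1$. Note that $r^L$ divides $K$.

The stream $X$ has $n$ items, where $n$ is any multiple of $KCm\,r^{L-1}$. For each *level* $j=1,\dots,L$, cut $X$ into consecutive *$j$-groups* of $Cm\,r^{j-1}$ items. Also cut it into consecutive *$j$-phases*, each made of $K$ $j$-groups. The 1-groups are called *cells*. We will use three properties of this layout.

- Each group lies in a single phase of every level. We write $P_i(g)$ for the $i$-phase containing the group $g$.
- For $i\le j$, an $i$-phase consists of exactly $Kr^{i-j}$ $j$-groups.
- Every phase has at most $kmr^L\le W$ items.

For $T\subseteq X$, a $j$-group $g$ and a $j$-phase $P$, define by induction on $j$
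$$x_g(T)=\min\Big\{1,\ \frac{|T\cap g|}{C}+\frac1N\sum_{i<j}\ell_{P_i(g)}(T)\Big\},\qquad \ell_P(T)=\sum_{j\text{-groups }g\subseteq P}x_g(T).$$
By induction, $\ell_P(T)=0$ whenever $T$ misses $P$.

In each group $g$ of each level we *plant* one item $z_g\in g$. Put $p_g(T)=1$ if $z_g\in T$, and $p_g(T)=x_g(T)$ otherwise. For a $j$-phase $P$ let
$$f_P(T)=\min\Big\{C\ell_P(T),\ CN+\sum_{j\text{-groups }g\subseteq P}p_g(T)\Big\}.$$
Finally, add a set $D$ of $W$ dummy items, and for $T\subseteq X\cup D$ let
$$f(T)=\mathbf 1[T\ne\emptyset]+\frac1K\sum_{j=1}^LC^j\sum_{j\text{-phases }P}f_P(T\cap X).$$
The algorithm may know everything about the instance except the planted items.

**Lemma 2.** *The function $f$ is monotone and submodular, and $f(\emptyset)=0$.*

*Proof.* Monotone submodular functions are closed under nonnegative sums and under truncation by a constant. This covers $x_g$, $\ell_P$ and $p_g=\min\{1,\,x_g+\mathbf 1[z_g\in T]\}$.

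The minimum of two submodular functions is submodular if their difference is monotone [13]. So it suffices to show that $Cx_g-p_g$ is nondecreasing. While $z_g$ is absent it equals $(C-1)x_g$, and while $z_g$ is present it equals $Cx_g-1$. Adding $z_g$ to $T$ raises $p_g$ by $1-x_g(T)$. It raises $Cx_g$ by at least $C\min\{1/C,\,1-x_g(T)\}\ge1-x_g(T)$. ∎

### 4.2 Planted Items Are Needed

**Lemma 3.** *If $T\subseteq X$ and $|T|\le k$, then $\sum_{j\text{-phases }P}\ell_P(T)\le4K/C$ for each level $j$.*

*Proof.* Fix an item $e$ and let $u_j=\sum_{j\text{-phases }P}\ell_P(\{e\})$. At each level $i<j$, only the phase containing $e$ has $\ell_P(\{e\})\neq0$, and it consists of $Kr^{i-j}$ $j$-groups. Dropping the truncation in $x_g$ gives
$$u_j\le\frac1C+C^2\sum_{i<j}r^{i-j}u_i .$$
Since $C^2/(r-1)\le1/2$, induction gives $u_j\le2/C$. The lemma follows from subadditivity and $k\le2K$. ∎

As $f_P\le C\ell_P$, level $j$ contributes at most $4C^j$ to the value of a feasible set. So every nonempty feasible set has value between $1$ and $6C^L\le r^L\le M$, as the model requires.

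**Lemma 4.** *Let $P$ be a $j$-phase, and let $Z$ consist of the $K$ items planted in its $j$-groups. Then $f(Z)\ge C^j$. Moreover, every $T\subseteq P\cup D$ with $|T|\le k$ satisfies*
$$f(T)\le C^j\Big(\frac{|T\cap Z|}{K}+\frac{11}{C}\Big).$$

*Proof.* Each $j$-group of $P$ has $x_g(Z)\ge1/C$ and $p_g(Z)=1$. Hence $f_P(Z)\ge K$, and $f(Z)\ge C^j$.

For the upper bound, the indicator term contributes at most $1\le C^{j-1}$. Dummies affect nothing else, so assume $T\subseteq P$. The levels below $j$ contribute at most $\sum_{i<j}4C^i\le4.5\,C^{j-1}$. At level $j$ only $P$ contributes, and Lemma 3 gives
$$f_P(T)\le CN+\ell_P(T)+|T\cap Z|\le5K/C+|T\cap Z|.$$

It remains to bound the higher levels. For $1\le d\le L-j$, let $P^d$ be the $(j+d)$-phase containing $P$, and let $w_d=\ell_{P^d}(T)$. The other phases of that level contribute nothing.

There are $Kr^{-d}$ groups of level $j+d$ inside $P$, and each has $x_g(T)\le1$. A group $g$ of that level outside $P$ misses $T$, and so does $P_i(g)$ for every $i\le j$. For such a group, $x_g(T)$ is at most the sum of $w_{d'}/N$ over those $d'$ with $0<d'<d$ and $g\subseteq P^{d'}$. The phase $P^{d'}$ contains $Kr^{d'-d}$ groups of level $j+d$. Therefore
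$$w_d\le Kr^{-d}+C^2\sum_{0<d'<d}r^{d'-d}w_{d'}.$$
By induction, $w_d\le Kr^{-d}(1+C^2)^{d-1}\le Kr^{-d}(2C^2)^{d-1}$. So level $j+d$ contributes at most
$$\frac{C^{j+d+1}w_d}{K}\le C^{j-2}(2/C)^{d-1}.$$
These terms sum to at most $2C^{j-2}\le0.5\,C^{j-1}$. Adding the four contributions gives the bound, since $1+4.5+5+0.5=11$. ∎

### 4.3 A Query Serves One Level

For $T\subseteq X$, call a $j$-group $g$ *open* for $T$ if
$$x_g(T)<1\quad\text{and}\quad\ell_{P_j(g)}(T)\ge N.$$
Whether a group is open does not depend on the planted items.

**Lemma 5.** *The value $f(T)$ is determined by $T$ and by knowing, for each open group $g$, whether $z_g\in T$. The open groups, over all levels, are pairwise disjoint, and each contains fewer than $C$ items of $T$.*

*Proof.* If $\ell_P(T)<N$, then $f_P(T)=C\ell_P(T)$, which does not involve planted items. If $\ell_P(T)\ge N$, then each group in the sum defining $f_P$ is either open or has $x_g(T)=p_g(T)=1$. This proves the first claim.

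The inequality $x_g(T)<1$ implies $|T\cap g|<C$. Distinct groups of the same level are disjoint. Finally, suppose that an open $i$-group $g$ meets a $j$-group $g'$ with $j>i$. Then $P_i(g')=P_i(g)$, so $\ell_{P_i(g')}(T)\ge N$. Hence $x_{g'}(T)=1$, and $g'$ is not open. ∎

**Proof of Theorem 3.** Choose the items $z_g\in g$ independently and uniformly. Run the algorithm on $X$, and let $Q$ be its total number of queries. For $e\in g$, say that the pair $(g,e)$ is *inspected* when one of the following happens:

1. While processing an item of the cell of $e$, the algorithm queries a set $T\ni e$ for which $g$ is open.
2. The algorithm keeps $e$ after processing the last item of the cell of $e$.

We regard an inspection as revealing whether $z_g=e$. Let $I_g$ be the number of distinct inspected pairs $(g,e)$, and let $I=\sum_gI_g$.

*There are few inspections.* A group that meets a cell contains it. So by Lemma 5, at most one open group meets the current cell, and a query causes fewer than $C$ inspections. The end of a cell causes at most $Lm$ inspections, and there are $n/(Cm)$ cells. Thus
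$$I\le CQ+Ln/C.\tag{1}$$

*Finding a planted item takes many inspections.* Suppose that $g$ is open for a query $T$, and let $e\in T\cap g$. If $e$ is in the current cell, then $(g,e)$ is inspected by this query. Otherwise $e$ was kept at the end of its own cell, and $(g,e)$ was inspected then. By Lemma 5, the execution is therefore determined by the random bits and the outcomes of the inspections.

Fix a group $g$, the random bits, and the items planted in all other groups. Order simultaneous inspections by a fixed rule. List the distinct items $y_1,\dots,y_\nu$ inspected for $g$ when every such inspection has a negative outcome, stopping when the stream ends or $g$ is exhausted.

If $z_g=y_i$, the true execution inspects at least $y_1,\dots,y_i$. If $z_g$ is not in the list, it inspects exactly the listed items. So $(g,z_g)$ is inspected with probability $\nu/|g|$, while the expectation of $I_g$ is at least $\nu/2$. Removing the conditioning,
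$$\mathbb E[I_g]\ge\frac{|g|}{2}\Pr[(g,z_g)\text{ is inspected}].\tag{2}$$

*Many planted items must be found.* Fix a $j$-phase $P$, and let $Z$ be as in Lemma 4. Consider the stream that follows $X$ to the end of $P$ and then continues with $W-|P|$ dummies. Its last window consists of $P$ and these dummies. By Lemma 4, the set $S$ reported for that window satisfies
$$c\,C^j\le\mathbb E[f(S)]\le C^j\Big(\frac{\mathbb E|S\cap Z|}{K}+\frac{11}{C}\Big).$$
Since $C\ge24/c$, we get $\mathbb E|S\cap Z|\ge cK/2$.

Each item of $S\cap Z$ was kept at the end of its cell. Up to the end of $P$, this execution coincides with the execution on $X$. So in the execution on $X$, the expected number of $j$-groups $g\subseteq P$ for which $(g,z_g)$ is inspected is at least $cK/2$. By (2) and $|P|=K|g|$,
$$\sum_{j\text{-groups }g\subseteq P}\mathbb E[I_g]\ge c|P|/4 .$$

Summing over all phases of all $L$ levels gives $\mathbb E[I]\ge cLn/4$. Together with (1),
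$$\frac{\mathbb E[Q]}{n}\ge\frac LC\Big(\frac c4-\frac1C\Big)\ge\frac{cL}{5C}\ge\frac{c^2L}{240}.$$
Some choice of the planted items attains this bound. Since $r<(48/c)^4$, the theorem follows. ∎

If $m\le W/k^2$, then $\Lambda=\min\{k,M\}$. Combining Theorems 2 and 3 gives the following.

**Corollary 2.** *Fix $0<c<1/3$, and let $m$ lie between a sufficiently large constant multiple of $k\log M$ and $W/k^2$. As $\min\{k,M\}$ grows, the optimal update time of a $c$-approximation with memory $m$ is $\Theta(\log\min\{k,M\})$. This holds for deterministic and randomized algorithms, and for worst-case and amortized time.*

The streaming algorithm of [3] has $t=O(1)$ and $s=O(k)$. So for constant $\epsilon$, the overhead in Theorem 1 is optimal up to a constant factor among all reductions that preserve a constant ratio and use at most $W/k^2$ items.

## 5 Discussion

Theorem 3 needs expiry, limited memory, and a guarantee for every window. If any one of the three is dropped, $O(1)$ queries per item suffice. Let $\mathcal A$ be the $1/4$-approximation of [3] for a cardinality constraint.

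**No expiry.** The algorithm $\mathcal A$ itself suffices.

**Memory $2W$.** Cut the stream into blocks of $W$ items, and run $\mathcal A$ on the current block. When a block ends, feed it in reverse to a fresh copy of $\mathcal A$, recording the solution for every suffix. A window is a suffix of one block followed by a prefix of the next. So the better of the two solutions is a $1/8$-approximation, with $O(1)$ amortized queries.

**A guarantee on average.** Start a copy of $\mathcal A$ every $h=\lceil W/2\rceil$ steps, discard it after $W$ steps, and report the solution of the oldest copy. At most two copies are alive, and the oldest has seen the last $h$ items. Let $a_i$ and $\mathrm{OPT}_i$ be the reported and optimal values at time $i$, with $a_i=0$ for $i\le0$. Subadditivity gives $a_i+a_{i-h}\ge\mathrm{OPT}_i/4$, and hence $\sum_ia_i\ge\frac18\sum_i\mathrm{OPT}_i$. So a method with constant update time and small memory can do well on average, although by Theorem 3 it must fail on some window of some stream.

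**Summary.** The $\log k$ queries per item that SieveStream spends are avoidable in the infinite window model. Over sliding windows with small memory and $M\ge k$, they are necessary and sufficient for a constant ratio. Our results are asymptotic, and we have not optimized the constants. We leave open the exact dependence on $c$, and the update time when the memory lies between about $W/k$ and $W$, where Theorem 3 gives no bound.
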